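# What lies above an unambiguous automaton in the search space?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Coste and Fredouille showed that the search space for the inference of unambiguous finite automata (UFA) by state-merging is a lattice. We determine how much more can be said about the part of this space lying above a given UFA. First, every finite lattice occurs as such a part, even above a two-letter UFA of polynomial size that accepts every word. Second, call a UFA *reduced* if no merging of states preserves both its language and its unambiguity. We characterize the nonempty regular languages that have one, finitely many, or infinitely many reduced UFA. The criterion is decidable in polynomial time from a deterministic automaton. The third case has no counterpart for deterministic or unrestricted automata, and it already occurs for $a^+$.

**Key-words:** Grammatical inference, unambiguous finite automata (UFA), state-merging, lattice representation, reduced automata

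## Introduction

State-merging inference starts from an automaton representing the sample and generalizes it by identifying states. Its search space was described in [DMV94]. Coste and Fredouille [CF03] proved that the deterministic automata (DFA) of this space form a lattice, and that the unambiguous ones (UFA) do too. They also noted that UFA lack the canonical form of DFA. Two improvements could be hoped for. The lattices might have some special structure. And each language might have a finite list of UFA such that every UFA for the language can be merged into one of them.

We rule out the first hope for the part of the space above a hypothesis (section 2). Every finite lattice occurs above a UFA for $\{a,b\}^*$. With the single counter-example $\epsilon$, every finite meet-semilattice occurs as the set of compatible hypotheses above a UFA for $\{a,b\}^+$.

The difficulty is that every word must be accepted and that no unwanted quotient may appear. Weaker representations are known: every finite lattice embeds in a finite partition lattice [PT80], and is the congruence lattice of a finite *partial* algebra [Ber70]. For DFA accepting every word, over arbitrary finite alphabets, the question is the finite lattice representation problem (see [PP80]). A recent preprint [OAI26], which we do not use, announces a negative answer to that problem. The unambiguous version has a positive answer.

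We then determine exactly when the second hope is justified (section 3). For unrestricted automata (NFA) it always is: an NFA without mergeable states has size bounded in terms of its language [CSY05], as can be seen from Conway's factorizations [Con71, LS08]. The closest results we know concern reversible DFA. Reduced reversible automata were studied in [LPP16], and Gelle and Iván [GI17] characterized the languages having finitely many of them. We know of no earlier characterization for UFA.

We borrow two standard viewpoints: states of a UFA as disjoint rectangles (see [GKY22]), and the rows and columns of unambiguous relations [BPR10]. The two longest proofs are given in appendices A and B.

## 1 Definitions & Notations

We follow the notations of [CF03]. Automata are trimmed, may have several initial states, and are counted up to isomorphism. An *acceptance* is a path from an initial state to a final state. A UFA has at most one acceptance per word.

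The words leading from an initial state to a state $q$ form $\mathit{Pref}(q)$, the *prefixes* of $q$. The words leading from $q$ to a final state form $\mathit{Suff}(q)$, its *suffixes*. The minimal DFA of $L$ is $A(L)$. We write $x^{-1}L=\{y\mid xy\in L\}$ and $Ly^{-1}=\{x\mid xy\in L\}$.

For a partition $\pi$ of the states of $A$, the *derived* automaton $A/\pi$ is obtained by merging each block into one state. A *morphism* maps states to states and preserves transitions, initial states and final states. It therefore preserves prefixes and suffixes. The projection $A\to A/\pi$ is a morphism.

The following fact is used constantly.

**Property 1** ([CF03], property 2) *Two states of a UFA that have a common prefix and a common suffix are equal.*

If a UFA $A$ accepts $xy$, we denote by $s_A(x,y)$ its unique state with prefix $x$ and suffix $y$. A morphism from $A$ to a UFA $B$ sends $s_A(x,y)$ to $s_B(x,y)$.

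**Definition 1 (Space above a UFA)** *For a UFA $A$, let $\boldsymbol P_{\rm UFA}(A)$ be the set of partitions $\pi$ such that $A/\pi$ is a UFA, ordered from finer to coarser. Let $\boldsymbol E(A)$ be its subset defined by $L(A/\pi)=L(A)$.*

By theorems 1, 3 and 8 of [CF03], $\boldsymbol P_{\rm UFA}(A)$ is the interval from $A$ to the top in the UFA lattice of any sample that is structurally complete for $A$. Since merging can only enlarge the language, $\boldsymbol E(A)$ is closed downwards. It is therefore a meet-semilattice.

**Definition 2 (Reduced UFA)** *A UFA $A$ is* reduced *if $\boldsymbol E(A)$ contains only the partition into singletons. The number of reduced UFA for $L$ is denoted by $\nu(L)$.*

**Property 2** *If $L$ is regular, every UFA $F$ with $L(F)\subseteq L$ has a morphism into a reduced UFA for $L$.*

**Proof:** Take the disjoint union of $F$ and a DFA for $L\setminus L(F)$. Among the UFA for $L$ derived from this union, choose one with the fewest states. □

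## 2 Lattices above a UFA

### 2.1 Without counter-examples

**Theorem 1** *For every finite lattice $\Lambda$ there is a strongly connected UFA $A$ for $\{a,b\}^*$, of size polynomial in $|\Lambda|$, such that $\boldsymbol P_{\rm UFA}(A)$ is isomorphic to $\Lambda$.*

**Hint of the proof:** States are tiles of a square grid, and unambiguity forces merged tiles to form a rectangle. Each element $p\neq\bot$ of $\Lambda$ is represented by four tiles around a common centre. Merging the tiles of $p$ and those of $q$ with the centre forces the merging of a further tile, which triggers $p\vee q$. The complete proof is in appendix A.

Let us compare with the deterministic case. A DFA accepting every word is complete and all its states are final. A derived automaton is then unambiguous exactly when it is deterministic, that is, when the partition is a congruence of the unary algebra defined by the letters. The lattices obtained in this way, over all finite alphabets, are the congruence lattices of finite algebras. If the result of [OAI26] is correct, theorem 1 therefore fails for DFA even when the alphabet may depend on $\Lambda$.

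### 2.2 With one counter-example

**Theorem 2** *For every nonempty finite meet-semilattice $M$ there is a UFA $A^+$ for $\{a,b\}^+$, of size polynomial in $|M|$, such that $\boldsymbol E(A^+)$ is isomorphic to $M$.*

**Hint of the proof:** Add a new top to $M$ and apply theorem 1. Then modify one initial state so that $\epsilon$ is rejected. The complete proof is in appendix A.4.

Thus the posets $\boldsymbol E(A)$ are exactly the nonempty finite meet-semilattices, and one language with a two-state DFA realizes all of them.

## 3 Reduced UFA of a language

In this section $L$ is a nonempty regular language.

### 3.1 Corners and thick rectangles

**Definition 3 (Cut, corner)** *A* cut *of a word $w\in L$ is a pair $(x,y)$ with $xy=w$. It is a* corner *if there are* witnesses *$\hat x,\hat y$ such that*
$$\hat xy\in L,\qquad x\hat y\in L,\qquad \hat x\hat y\notin L.$$
*A word is* critical *if one of its cuts is a corner.*

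The languages without corners are the zero-reversible languages of Angluin [Ang82].

**Definition 4 (Rectangle)** *A* rectangle *of $L$ is a nonempty product $X\times Y$ with $XY\subseteq L$. Its* words *are the elements of $XY$. It is* thick *if $|X|\ge2$ and $|Y|\ge2$.*

**Definition 5 (Critical closure)** *$W(L)$ is the smallest set that contains the critical words and that contains all the words of a thick rectangle as soon as it contains one of them.*

Every rectangle lies in a maximal one. A maximal rectangle $X\times Y$ is determined by either of its sides, and $Y$ is an intersection of residuals $x^{-1}L$. Hence there are finitely many maximal rectangles [Con71].

**Property 3** *A cut $(x,y)$ that is not a corner lies in exactly one maximal rectangle, namely $R(x,y)=Ly^{-1}\times x^{-1}L$. Two such cuts with the same $x$, or with the same $y$, have the same maximal rectangle.*

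**Proof:** This product contains every rectangle through $(x,y)$. It is itself a rectangle because $(x,y)$ is not a corner. The second assertion holds because one side determines the other. □

**Theorem 3** *Let $L$ be a nonempty regular language.*

1. *$\nu(L)=1$ if and only if $L$ is zero-reversible.*
2. *$\nu(L)$ is finite if and only if $W(L)$ is finite. In that case every reduced UFA for $L$ has at most $|A(L)|+\sum_{w\in W(L)}(|w|+1)$ states.*
3. *Both conditions are decidable in polynomial time from a DFA for $L$.*

The proof occupies sections 3.2 to 3.4. We first give some examples.

If $\epsilon\notin L$ and $x,y,xy\in L$, then $(x,y)$ is a corner with witnesses $\epsilon,\epsilon$. Hence $a^+$ and $\Sigma^*a\Sigma$, the languages of figures 10 and 1 of [CF03], have arbitrarily large reduced UFA.

Counting critical words is not enough. For $K=\{ac,ad,bc\}\cup ef^*g$ we have $W(K)=\{ac\}$, so $1<\nu(K)<\infty$. The language $K\{h,i\}$ has only two critical words, $ach$ and $aci$. But they are words of the infinite thick rectangle $K\times\{h,i\}$, so $\nu(K\{h,i\})=\infty$.

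### 3.2 Bounding the size of reduced automata

Let $A$ be a UFA for $L$. Call a cut *free* if its word is outside $W(L)$. Call a state $q$ *free* if $q=s_A(x,y)$ for some free cut. The rectangle $\mathit{Pref}(q)\times\mathit{Suff}(q)$ then lies in exactly one maximal rectangle, $R(q)=R(x,y)$.

Let $\pi$ group the free states that have the same $R(q)$, and leave the other states alone. Two paths *agree* if they visit the same sequence of blocks of $\pi$.

**Lemma 1** *Suppose that $p=s_A(x,y_0)$ and $q=s_A(x_0,y)$ are in the same block. Then $xy\in L$. The acceptance of $xy$ agrees along $x$ with that of $xy_0$, and along $y$ with that of $x_0y$.*

**Proof:** If $p=q$, splice the two acceptances. Otherwise $R(p)=R(q)=X\times Y$ contains $(x,y_0)$ and $(x_0,y)$, hence also $(x,y)$.

By property 3, the acceptances of two words of $L\setminus W(L)$ agree along any common prefix and along any common suffix. If $X\times Y$ is thick, all its words are outside $W(L)$, because one of them is. The lemma follows in this case.

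If $Y=\{y\}$, then $y_0=y$ and agreement along $x$ is trivial. There are free cuts with $p=s_A(g,y)$ and $q=s_A(g_0,y)$. Along $y$, the acceptances of $xy$ and $gy$ coincide, those of $gy$ and $g_0y$ agree, and those of $g_0y$ and $x_0y$ coincide. The case $|X|=1$ is symmetric. □

**Lemma 2** *$A/\pi$ is a UFA for $L$.*

**Proof:** Let $B_0,\dots,B_j$ be a path of $A/\pi$ labelled $x$, with $B_0$ initial. Let $q\in B_j$ and $y\in\mathit{Suff}_A(q)$. We show by induction on $j$ that $xy\in L$, that its acceptance in $A$ visits $B_0,\dots,B_j$ along $x$, and that it then agrees with the path labelled $y$ from $q$ to a final state.

For $j=0$, apply lemma 1 to an initial state of $B_0$ and to $q$.

For $j>0$, write $x=x_1\sigma$ with $\sigma$ a letter. Choose a transition $p_1\xrightarrow{\sigma}p_2$ of $A$ from $B_{j-1}$ to $B_j$, and a suffix $y_0$ of $p_2$. The induction hypothesis, applied to $p_1$ and $\sigma y_0$, shows that the acceptance of $xy_0$ visits $B_0,\dots,B_j$ along $x$. Now apply lemma 1 to $s_A(x,y_0)$ and $q$.

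Taking $q$ final and $y=\epsilon$, we see that every acceptance of $A/\pi$ is the projection of an acceptance of $A$. □

If $A$ is reduced, lemma 2 shows that $\pi$ is trivial. Since $R(x,y)$ is determined by $x^{-1}L$, there are at most $|A(L)|$ free states. Every other state equals $s_A(x,y)$ for some $xy\in W(L)$. This proves the bound in point 2, and hence the finiteness of $\nu(L)$ when $W(L)$ is finite.

Suppose moreover that $L$ has no corner, so that all states are free. Two states with a common prefix have the same maximal rectangle and are equal. Thus $A$ is deterministic. Distinct states have distinct residuals, so $A=A(L)$ and $\nu(L)=1$.

### 3.3 Constructing many reduced automata

Let $(x,y)$ be a corner with witnesses $\hat x,\hat y$. Consider the equalities
$$\text{(I)}\quad s(x,y)=s(x,\hat y),\qquad\qquad\text{(II)}\quad s(x,y)=s(\hat x,y).$$
No UFA for $L$ satisfies both, since it would accept $\hat x\hat y$. Each equality passes to derived UFA.

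A DFA for $L$ satisfies (I). A co-deterministic automaton for $L$, that is, the mirror of a DFA for the mirror language, satisfies (II). Hence $\nu(L)\ge2$, which completes point 1.

**Lemma 3** *If $L$ has infinitely many critical words, then $\nu(L)=\infty$.*

**Proof:** Up to mirror image, there are corners $(x,y)$ with $x$ arbitrarily long. Let $A_n$ be the disjoint union of a co-deterministic automaton for the words of $L$ shorter than $n$ and a DFA for the other words of $L$.

Given $n$, choose a corner with $|x|\ge n$. Then $A_n$ satisfies (I), while $A_{n'}$ satisfies (II) for all large $n'$. So each reduced UFA for $L$ is derived from only finitely many of the $A_n$. But every $A_n$ derives one. □

**Lemma 4** *If $L$ has finitely many critical words and $W(L)$ is infinite, then $\nu(L)=\infty$.*

**Hint of the proof:** If $\nu(L)$ were finite, the pigeonhole principle would force a merge inside an infinite thick rectangle. We build a UFA that carries this merge along a chain of rectangles to a corner, where it makes a word outside $L$ accepted. The complete proof is in appendix B.

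Lemmas 3 and 4 complete point 2.

### 3.4 Deciding the criterion

Take a DFA for $L$, and write $P_p=\mathit{Pref}(p)$ and $L_p=\mathit{Suff}(p)$. The set of critical words is the union of the languages $P_p(L_p\cap L_q)$ over the pairs of states with $L_p\not\subseteq L_q$.

Any two cuts of a thick rectangle lie in a common $2\times2$ subrectangle. This subrectangle lies in a thick rectangle of the form
$$(P_p\cup P_q)\times(L_p\cap L_q),$$
where $p=q$ is allowed. These quadratically many rectangles therefore suffice in definition 5.

Their sides, their sets of words and the set of critical words all have NFA of polynomial size. Thickness, emptiness of a pairwise intersection and finiteness can thus be tested in polynomial time. A graph search finds the thick rectangles connected to a critical word. The set $W(L)$ is the union of their words and of the critical words. This proves point 3. □

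## Conclusion

Above a given hypothesis, the lattice theorem of [CF03] cannot be sharpened to any smaller class of finite lattices. This holds even for two letters and the language of all words. A canonical UFA reachable by merging exists exactly for zero-reversible languages, and a finite list can replace it exactly when $W(L)$ is finite.

More data does not remove large reduced automata. Given a reduced UFA $A$ for $L$, take a structurally complete sample. For each other UFA derived from $A$, add as a counter-example a word that it accepts outside $L$. Then $A$ is a maximal compatible UFA for this sample and for every larger correctly labelled sample. When $W(L)$ is infinite, an inferred UFA may thus have the right language, admit no further merge, and still be arbitrarily large.

## A Theorems 1 and 2: representation by tilings

### A.1 Construction

The one-element lattice is represented by the one-state automaton. Assume $|\Lambda|\ge2$, with bottom $\bot$ and top $\top$. Put
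$$P=\Lambda\setminus\{\bot\},\qquad Z=\{0\}\cup\{p,\bar p\mid p\in P\},$$
where $0$ and the $\bar p$ are new symbols. Set $\lambda(0)=\bot$ and $\lambda(p)=\lambda(\bar p)=p$. The point $(x,y)\in Z^2$ lies in *row* $x$ and *column* $y$, and has *label* $\lambda(x)\vee\lambda(y)$.

We partition $Z^2$ into the following product sets, called *tiles*:

- the *centre* $\{0\}\times\{0\}$;
- for each $p\in P$, four *blades*: $\{0,p\}\times\{p\}$, $\{\bar p\}\times\{0,p\}$, $\{0,\bar p\}\times\{\bar p\}$ and $\{p\}\times\{0,\bar p\}$;
- for distinct $p,q\in P$, the tile $\{p,\bar p\}\times\{q,\bar q\}$.

| | $p$ | $0$ | $\bar p$ |
|---|---|---|---|
| $p$ | 1 | 4 | 4 |
| $0$ | 1 | centre | 3 |
| $\bar p$ | 2 | 2 | 3 |

Figure 1: The four blades of $p$.

All points of a tile $t$ have the same label, denoted by $\lambda(t)$. For $\ell\in\Lambda$, the tiles of label at most $\ell$ cover exactly $Z_\ell\times Z_\ell$, where $Z_\ell=\{x\mid\lambda(x)\le\ell\}$. Fusing them gives another partition $T_\ell$ of $Z^2$ into product sets. The original one is $T=T_\bot$. The definitions give:

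(1) If $p\in P$ and $p\le\ell$, then rows $p$ and $\bar p$ meet the same tiles of $T_\ell$, and so do columns $p$ and $\bar p$.

The states of $A$ are the pairs $(t,k)$, with $t\in T$ and $k\in\mathbb Z/m$. We call $k$ the *layer*, and choose $m$ below. We write $\langle x,y,k\rangle$ for the state of layer $k$ whose tile contains $(x,y)$.

The initial states are the $\langle\top,y,0\rangle$, and the final states are the $\langle x,\top,k\rangle$. The letter $b$ sends $(t,k)$ to $(t,k+1)$.

Each layer $k$ carries one *instruction*, which defines its outgoing $a$-transitions. In the following list, $\xi$ and $\eta$ range over $Z$.

- **Reset $(y,x)$**, for $x,y\in Z$. The transitions are $\langle\xi,y,k\rangle\to\langle x,\eta,0\rangle$.
- **Row test $(t,y,p)$**, for a tile $t\in T$ meeting column $y$ and $p\in P$ with $p\le\lambda(t)$. The transitions are $\langle\xi,y,k\rangle\to\langle f(\xi),\eta,0\rangle$, where $f(\xi)=p$ if $(\xi,y)\in t$ and $f(\xi)=\bar p$ otherwise.
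- **Column test $(t,x,p)$**, for a tile $t\in T$ meeting row $x$ and $p\in P$ with $p\le\lambda(t)$. The transitions are $\langle\xi,g(\eta),k\rangle\to\langle x,\eta,0\rangle$, where $g(\eta)=p$ if $(x,\eta)\in t$ and $g(\eta)=\bar p$ otherwise.
- **Switch.** The transitions are $\langle\top,0,k\rangle\to\langle0,\eta,1\rangle$ and, for $\xi\ne\top$, $\langle\xi,0,k\rangle\to\langle0,\eta,0\rangle$.

There are $N=O(|\Lambda|^3)$ instructions. Choose a Sidon set $D\subseteq\mathbb Z/m$ of size $2N$: each nonzero residue is the difference of at most one ordered pair of elements of $D$. A greedy choice succeeds with $m=O(N^3)$, because $j$ chosen elements exclude $O(j^3)$ candidates.

Give each instruction to two layers of $D$, and give reset $(0,0)$ to all layers outside $D$. If $k_1,k_2$ are the two layers given to an instruction and $d\ne0$, then $k_1-d$ and $k_2-d$ cannot both be in $D$. Hence:

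(2) For every $d\neq0$ and every instruction, there is a layer $k$ carrying reset $(0,0)$ such that layer $k+d$ carries that instruction.

The automaton $A$ has polynomial size. The letter $b$ and the resets make it strongly connected.

For $\ell<\top$, let $\pi_\ell$ fuse the tiles of label at most $\ell$ within each layer. Let $\pi_\top$ have a single block. Looking at the blades shows that $\ell\mapsto\pi_\ell$ is an order embedding. It remains to show that its image is $\boldsymbol P_{\rm UFA}(A)$.

### A.2 The partitions $\pi_\ell$ are unambiguous

**Lemma 5** *For every $\ell\in\Lambda$, $A/\pi_\ell$ is a UFA for $\{a,b\}^*$.*

**Proof:** This is clear for $\ell=\top$. For $\ell<\top$, the automaton $A/\pi_\ell$ is given by the formulas above, with $\langle x,y,k\rangle$ read in $T_\ell$. Let $\mathit{Row}(x,k)=\{\langle x,y,k\rangle\mid y\in Z\}$. Since tiles are product sets, exactly one tile meets both a given row and a given column.

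We show by induction that the paths with a given label from the initial states end exactly in the states of some $\mathit{Row}(x,k)$, with one path to each. This holds for $\epsilon$ and is preserved by $b$. Now read $a$ from $\mathit{Row}(x,k)$.

For a reset, a row test or the switch, all transitions start in one column. So exactly one state of $\mathit{Row}(x,k)$ has successors, and we must check that they form a single row.

- For a reset this is immediate.
- For a row test, suppose that $f$ takes both values on that state. Then $t$ has been fused with another tile, so $p\le\lambda(t)\le\ell$, and (1) applies.
- For the switch, the tile of $(\top,0)$ meets no other row. It has label $\top$, so it has not been fused.

For a column test $(t,x_0,p)$, all transitions end in $\mathit{Row}(x_0,0)$. By the argument used for row tests, the predecessors in layer $k$ of each state of this row form a single column. Exactly one of them is in $\mathit{Row}(x,k)$. This completes the induction.

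Finally, each row contains exactly one final state. □

In particular $A=A/\pi_\bot$ is a UFA. Using $b$ and the resets, we also obtain:

(3) Every $\mathit{Row}(x,k)$ of $A$ is the set reached by some nonempty word. Within one layer, states meeting the same row have a common prefix, and states meeting the same column have a common suffix.

### A.3 There are no other unambiguous partitions

**Lemma 6** *If $A/\pi$ is a UFA, then $\pi=\pi_\ell$ for some $\ell\in\Lambda$.*

**Proof:** Write $\sim$ for the equivalence defined by $\pi$. We repeatedly apply property 1 in $A/\pi$.

*Step 1: $(s,i)\sim(t,j)$ implies $(s,i+1)\sim(t,j+1)$.* Let $u$ be a prefix and $v$ a suffix of the common block. The blocks of the two successors have the common prefix $ub$ and the common suffix $b^{m-1}v$.

So $\sim$ induces the same equivalence on tiles in every layer. We regard it as an equivalence $\approx$ on $Z^2$.

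*Step 2: the classes of $\approx$ are product sets.* Suppose $(x,y)\approx(x',y')$. By (3), the state $\langle x,y',k\rangle$ has a prefix in common with $\langle x,y,k\rangle$ and a suffix in common with $\langle x',y',k\rangle$. So it belongs to their block.

Let $J$ be the set of $p\in P$ such that $\{0,p,\bar p\}^2$ lies in the class of the centre.

*Step 3: if a tile $t$ is not a whole class, then $J$ contains every $p\in P$ with $p\le\lambda(t)$.* By step 2, the class contains a point outside $t$ in a column or in a row that meets $t$.

In the first case, call this column $y$ and use a layer carrying the row test $(t,y,p)$. The block of $t$ in that layer has $a$-transitions to the blocks of $\langle p,0,0\rangle$ and $\langle\bar p,0,0\rangle$. These blocks therefore have a common prefix. They have a common suffix by (3). Thus $(p,0)\approx(\bar p,0)$.

In the second case, call this row $x$ and use a layer $k$ carrying the column test $(t,x,p)$. The blocks of $\langle0,p,k\rangle$ and $\langle0,\bar p,k\rangle$ both have an $a$-transition to the block of $(t,0)$, hence a common suffix. They have a common prefix by (3). Thus $(0,p)\approx(0,\bar p)$.

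In both cases, two opposite blades of figure 1 lie in one class. This class is a product set, so it meets the other two blades and therefore contains them. It then contains the centre too, and $p\in J$.

*Step 4: the classes of $\approx$ are the tiles of some $T_\ell$.* Applying step 3 to a blade shows that $J$ is closed downwards in $P$. If $p,q\in J$ are distinct, step 2 puts $\{p,\bar p\}\times\{q,\bar q\}$ in the class of the centre, and step 3 gives $p\vee q\in J$.

Hence $J=\{p\in P\mid p\le\ell\}$ for $\ell=\bigvee J$. By step 2, the class of the centre contains $Z_\ell^2$. By step 3, every tile outside $Z_\ell^2$ is a whole class.

*Step 5: if states of two different layers are equivalent, then $\ell=\top$.* Let $(s,k)\sim(t,k+d)$ with $d\ne0$, where $s$ meets row $x$ and $t$ meets column $y$. By step 1 and (2), we may assume that layer $k$ carries reset $(0,0)$ and layer $k+d$ carries reset $(y,\top)$.

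Let $u$ reach $\mathit{Row}(x,k)$ in $A$. In $A/\pi$, it reaches the blocks of $\langle x,0,k\rangle$ and $(t,k+d)$. So $ua$ reaches the blocks of $\langle0,0,0\rangle$ and $\langle\top,0,0\rangle$. They have a common suffix by (3), so $(0,0)\approx(\top,0)$. Step 3 gives $\top\in J$.

Thus $\pi=\pi_\ell$ whenever $\ell<\top$.

*Step 6: if $\ell=\top$, then $\pi$ has one block.* Each layer lies within a block. The switch therefore gives a common prefix to the blocks of $\langle0,\top,0\rangle$ and $\langle0,\top,1\rangle$. Both are final, so they are equal. Step 1 then joins all the layers. □

Lemmas 5 and 6 prove theorem 1.

### A.4 Rejecting the empty word

Let $\Lambda$ be $M$ with a new top added. This is a lattice, and we construct $A$ as above. The only state of $A$ that is both initial and final is $o=\langle\top,\top,0\rangle$.

To obtain $A^+$, add a non-final state $\iota$ with the outgoing transitions of $o$ and no incoming transition. Make $\iota$ initial in place of $o$. This removes the acceptance of $\epsilon$ and keeps exactly one acceptance for every other word.

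For $\ell<\top$, the state $o$ is alone in its block of $\pi_\ell$. So the modification commutes with derivation by $\pi_\ell$, and $\pi_\ell\cup\{\{\iota\}\}\in\boldsymbol E(A^+)$.

Conversely, let $\pi\in\boldsymbol E(A^+)$. Suppose that the block of $\iota$ contains a state $\langle x,y,k\rangle$. By (3), this block has a prefix in common with the final state $\langle x,\top,k\rangle$. Both also have the suffix $b^m$. So the block is final as well as initial, and $\epsilon$ is accepted. Hence $\iota$ is alone in its block.

Let $\pi'$ be the restriction of $\pi$ to the states of $A$. In $A^+$, the word $b^m$ reaches every initial state of $A$. Two acceptances of a word $w$ in $A/\pi'$ would therefore give two acceptances of $b^mw$ in $A^+/\pi$. By lemma 6, $\pi'=\pi_\ell$ for some $\ell$.

Finally $\ell\ne\top$, since otherwise the initial state $\langle\top,0,0\rangle$ would be merged with a final state. This proves theorem 2. □

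## B Lemma 4: carrying a merge to a corner

Assume that $L$ has finitely many critical words and that $W(L)$ is infinite. Suppose, for a contradiction, that $\nu(L)$ is finite.

### B.1 A shortest chain of rectangles

There are finitely many maximal rectangles. So there is a sequence of thick maximal rectangles $R_i=X_i\times Y_i$, $0\le i\le k$, such that $R_0$ is infinite, consecutive rectangles share a word, and $R_k$ has a critical word. Choose $k\ge0$ minimal. Then the $R_i$ are distinct, and:

- **(M1)** $R_0,\dots,R_{k-1}$ have no critical word;
- **(M2)** $R_1,\dots,R_k$ are finite;
- **(M3)** $R_i$ and $R_j$ share no word if $|i-j|\ge2$.

For $1\le i\le k$, take a word shared by $R_{i-1}$ and $R_i$. It is not critical, so by property 3 its cuts in the two rectangles are different. Write these cuts as
$$(x,u_iy)\in X\times Y,\qquad(xu_i,y)\in X'\times Y',\qquad u_i\ne\epsilon.$$
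We call $X\times Y$ the *left* member and $X'\times Y'$ the *right* member of *link $i$*. Property 3 gives $X'=Ly^{-1}$ and $Y=x^{-1}L$. Hence
$$Xu_i\subseteq X',\qquad u_iY'\subseteq Y.\tag{4}$$
In particular, every word of $Xu_iY'$ is a word of both members, and is not critical.

If some $R_i$ were left in one link and right in the other, applying (4) twice would give a word shared by $R_{i-1}$ and $R_{i+1}$. So the rectangles are alternately left and right.

Replacing $L$ by its mirror image if necessary, we assume that $R_k$ is right. When $k=0$, we assume instead that $X_0$ is infinite, and we call $R_0$ right.

The *outer side* of $R_i$ is $X_i$ if $R_i$ is left, and $Y_i$ if $R_i$ is right. The other side is its *inner side*. The inner side of $R_0$ is infinite: for $k\ge1$, its outer side is finite by (4) and (M2).

**Property 4** *Let $X\times Y$ be a right rectangle of the chain and $y\in Y$. Then some word of $Xy$ is not critical, and $Ly^{-1}=X$.*

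**Proof:** For $k\ge1$, use the words supplied by (4). For $k=0$, the set $X$ is infinite and there are finitely many critical words. The equality follows from property 3. □

**Property 5** *There are words $c,\hat c,t,\hat y$ such that*
$$ct\in X_k,\qquad\hat ct\in X_k,\qquad c\hat y\in L,\qquad\hat c\hat y\notin L.$$
*Consequently all words of $ctY_k$ are critical, and $Y_k$ is finite.*

**Proof:** Take $(x,y)\in R_k$ with $xy$ critical, and $x_0\in X_k$ with $x_0y$ not critical. We claim that $xy$ has a corner $(c,ty)$ with $ct=x$.

This is clear if $(x,y)$ is a corner. Otherwise $x^{-1}L=Y_k=x_0^{-1}L$. A corner $(xv,y')$ with $vy'=y$ would then give a corner $(x_0v,y')$ of $x_0y$. This is impossible, which proves the claim.

Let $\hat c,\hat y$ be witnesses for $(c,ty)$. Then $\hat ct\in Ly^{-1}=X_k$. The same witnesses serve for $(c,ty'')$ for every $y''\in Y_k$. □

**Property 6** *A word has at most one cut in a right rectangle $X\times Y$ of the chain.*

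**Proof:** Otherwise $y\in Y$ and $vy\in Y$ for some $y$ and some $v\ne\epsilon$. Then $Xv\subseteq Ly^{-1}=X$. So $XvY\subseteq L$, and maximality gives $vY\subseteq Y$. Thus $Y$ is infinite. But the outer side of every rectangle of the chain is finite, by (M2), (4) and property 5. □

### B.2 Construction of an unambiguous automaton

Choose distinct words $e_i,e_i'$ in the outer side of each $R_i$. Exchanging their names if necessary, we ensure that
$$\hat cte_k\ne c\hat y,\qquad\text{and}\qquad e_{k-1}u_k\ne\hat ct\ \text{ if }k\ge1.\tag{5}$$

Giving a state an *entry* labelled $w$ means adding a path of new states that spells $w$ from a new initial state to that state. For $w=\epsilon$, it means making the state initial. *Exits* are defined symmetrically. We build an automaton $F$ in three stages.

**Stage 1: the links.** For each $i$, create three states $h_i,h_i',h_i''$. Associate with them the sets $\{e_i\}$, $\{e_i'\}$ and $\{e_i,e_i'\}$ respectively. Give each state its words as entries if $R_i$ is left, and as exits if $R_i$ is right.

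For $1\le i\le k$, add three paths labelled $u_i$, with new intermediate states, joining
$$h_{i-1}\text{ with }h_i'',\qquad h_{i-1}'\text{ with }h_i,\qquad h_{i-1}'\text{ with }h_i'.$$
Each path is directed from the left member to the right member.

Link $i$ gives four acceptances, one for each choice of a word in $\{e_{i-1},e'_{i-1}\}$ and a word in $\{e_i,e_i'\}$. Their labels are distinct by property 6. They are words of both $R_{i-1}$ and $R_i$. So they are not critical, and by (M3) different links accept different words.

**Stage 2: the corner.** We first obtain a state $q$ such that $\hat c\in\mathit{Pref}(q)$, $\mathit{Suff}(q)=\{te_k\}$, and $t$ leads from $q$ to $h_k$.

- If $\hat cte_k$ is not yet accepted, give $h_k$ an entry labelled $\hat ct$. Let $q$ be the state reached along it after $\hat c$.
- Otherwise this word of $R_k$ belongs to link $k$, by (M3). Property 6 and (5) give $\hat ct=e_{k-1}'u_k$, and the acceptance passes through $h_{k-1}'$ and $h_k$. Suppose that $e'_{k-1}=\hat cv$ for some word $v$. Then $t=vu_k$ and $cv\in L(u_ke_k)^{-1}=X_{k-1}$. The critical word $cte_k$ would be a word of $R_{k-1}$, contrary to (M1). So the state reached after $\hat c$ lies strictly after $h'_{k-1}$ on the path to $h_k$. We take it as $q$.

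Next we obtain a state $r$ such that $\mathit{Pref}(r)=\{c\}$ and $\hat y\in\mathit{Suff}(r)$.

- If $c\hat y$ is not yet accepted, add a separate path accepting it. Let $r$ be the state reached after $c$.
- Otherwise, by (5), $c\hat y$ is the word of a link. Its acceptance starts with an entry labelled $x\in X$, for some left rectangle $X\times Y$ of the chain. This rectangle is not $R_k$. If $c=xv$ for some word $v$, then $vte_k\in x^{-1}L=Y$, so $cte_k\in XY$, contrary to (M1). Hence $c$ is a proper prefix of $x$. Let $r$ be the state reached after $c$ on that entry.

There is no path from $q$ to $r$, not even an empty one. Its label $v$ would satisfy $\hat cv=c$ and $v\hat y=te_k$, contrary to (5).

Now give $q$ an entry labelled $c$, and give $r$ an exit labelled $te_k'$. This creates exactly two acceptances, for the distinct words $cte_k$ and $cte_k'$ of $L$. Neither word was accepted before:

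- they are critical, so they are not words of a link;
- they differ from $\hat cte_k$ by property 6, since $c\ne\hat c$;
- they differ from $c\hat y$, since $\hat ctY_k\subseteq L$ while $\hat c\hat y\notin L$.

**Stage 3: the infinite rectangle.** Suppose that $R_0$ is left. The other case is symmetric, with entries in place of exits.

The set $Y_0$ is infinite and there are finitely many reduced UFA for $L$. So $Y_0$ has an infinite subset on which the states $s_B(e_0,z)$ and $s_B(e_0',z)$ are independent of $z$, for every reduced UFA $B$ for $L$. In this subset, choose $z$ longer than all words accepted so far. Then choose $z'$ in it with $|z'|>|z|+|e_0|+|e_0'|$.

Give each of $h_0$ and $h_0'$ an exit labelled $z$, and give $h_0''$ an exit labelled $z'$. Stage 2 changed neither the prefixes of the states $h_i,h_i',h_i''$ of left rectangles nor the suffixes of those of right rectangles. So this creates exactly four acceptances, for four distinct new words of $L$.

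The resulting automaton $F$ is trimmed and unambiguous, and $L(F)\subseteq L$.

### B.3 Propagation of the merge

By property 2, there is a morphism $\varphi$ from $F$ into a reduced UFA $B$ for $L$. If $R_0$ is left, the choice of $z$ and $z'$ gives
$$\varphi(h_0)=s_B(e_0,z)=s_B(e_0,z')=\varphi(h_0'')=s_B(e_0',z')=s_B(e_0',z)=\varphi(h_0').$$
The symmetric computation gives the same conclusion if $R_0$ is right.

Suppose that $\varphi(h_{i-1})=\varphi(h_{i-1}')$ and that $R_{i-1}$ is left. The images of $h_i$, $h_i'$ and $h_i''$ then have the common prefix $e_{i-1}u_i$. Moreover, $h_i''$ shares the suffix $e_i$ with $h_i$, and the suffix $e_i'$ with $h_i'$. By property 1, $\varphi(h_i)=\varphi(h_i'')=\varphi(h_i')$. If $R_{i-1}$ is right, exchange prefixes and suffixes. By induction, $\varphi(h_k)=\varphi(h_k')$.

Since $t$ leads from $q$ to $h_k$, the state $\varphi(q)$ now has the suffix $te_k'$. It also has the prefix $c$. The state $\varphi(r)$ has this prefix and this suffix too, so $\varphi(q)=\varphi(r)$.

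This state has the prefix $\hat c$ and the suffix $\hat y$. Hence $B$ accepts $\hat c\hat y\notin L$, a contradiction. □

## References

[Ang82] Angluin (D.). – Inference of reversible languages. *Journal of the ACM*, vol. 29, 1982, pp. 741–765.

[Ber70] Berman (J.). – *Congruence lattices of finite universal algebras.* – PhD thesis, University of Washington, 1970.

[BPR10] Berstel (J.), Perrin (D.) and Reutenauer (C.). – *Codes and Automata.* – Cambridge University Press, 2010.

[CF03] Coste (F.) and Fredouille (D.). – *What is the search space for the inference of non deterministic, unambiguous and deterministic automata?* – Research report 4907, INRIA, 2003.

[Con71] Conway (J. H.). – *Regular Algebra and Finite Machines.* – Chapman and Hall, 1971.

[CSY05] Câmpeanu (C.), Sântean (N.) and Yu (S.). – Mergible states in large NFA. *Theoretical Computer Science*, vol. 330, 2005, pp. 23–34.

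[DMV94] Dupont (P.), Miclet (L.) and Vidal (E.). – What is the search space of the regular inference? *ICGI'94*, 1994, pp. 25–37.

[GI17] Gelle (K.) and Iván (S.). – Reversible languages having finitely many reduced automata. arXiv:1705.10533, 2017.

[GKY22] Göös (M.), Kiefer (S.) and Yuan (W.). – Lower bounds for unambiguous automata via communication complexity. *ICALP 2022*, article 126.

[LPP16] Lavado (G. J.), Pighizzini (G.) and Prigioniero (L.). – Minimal and reduced reversible automata. arXiv:1611.06840, 2016.

[LS08] Lombardy (S.) and Sakarovitch (J.). – The universal automaton. *In: Logic and Automata: History and Perspectives.* – Amsterdam University Press, 2008.

[OAI26] OpenAI. – *A negative solution to the finite lattice representation problem.* – Preprint, github.com/openai/math, September 2026.

[PP80] Pálfy (P. P.) and Pudlák (P.). – Congruence lattices of finite algebras and intervals in subgroup lattices of finite groups. *Algebra Universalis*, vol. 11, 1980, pp. 22–27.

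[PT80] Pudlák (P.) and Tůma (J.). – Every finite lattice can be embedded in a finite partition lattice. *Algebra Universalis*, vol. 10, 1980, pp. 74–95.
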